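# A SHORT PROOF OF THE MINIMAX PROPERTY OF SOLUTION DERIVATIVES IN CONVEX SEMI-INFINITE PROGRAMMING

Claude

*Autonomous unpublished manuscript*

**Keywords:** convex semi-infinite programming, sensitivity analysis, saddle point, minimax problem, optimal value

**Abstract.** Consider a smooth one-parameter family of convex semi-infinite programs with a compact polyhedral index set. Assume the Slater condition, uniformly bounded feasible sets, a bounded number of active indices, and convergence of the right difference quotients of the solution and of the active indices. Under a further condition on degenerate directions of the lower-level problem, Kostyukova and Tchemisova proved that the derivative of the solution solves an explicit minimax problem. We give a short proof by expanding the two sides of the Lagrangian saddle point inequality. The proof does not use the further condition and shows that it follows from the other assumptions.

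## 1. Introduction

Sensitivity analysis seeks to describe the derivatives of optimal values and solutions through auxiliary problems built from the unperturbed data. For convex programs, the first derivative of the value is given by Gol'shtein's minimax formula [1], which has semi-infinite versions [2; 3]. Derivatives of solutions are tied to second-order expansions of the value. These questions are treated in [4; 5] for nonlinear programs and in [6–8] for semi-infinite and abstract constraints.

We are concerned with the family

$$
(\mathrm{SIP}(\varepsilon)):\qquad \min_{x\in\mathbb R^n} f_*(x,\varepsilon)\quad\text{s.t.}\quad f(x,t,\varepsilon)\leqslant0\quad\forall t\in T,
$$

where $T=\{t\in\mathbb R^p: a_i^\top t\leqslant b_i,\ i\in I\}$ is a nonempty compact polyhedron. The functions $f_*$ and $f$ are of class $C^2$, and they are convex in $x$ for $t\in T$ and small $|\varepsilon|$.

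Kostyukova and Tchemisova [9] studied this family without requiring quadratic growth in the lower-level problem $\max_{t\in T}f(x,t,\varepsilon)$. Their main result [9, Theorem 3.6] states that the derivative of the solution solves a minimax problem. It uses Assumptions 2.1–2.3 below, which concern regularity, finiteness of the active sets and convergence of difference quotients. It also uses one more hypothesis, [9, Assumption 3.2].

We prove this theorem under Assumptions 2.1–2.3 alone. We bound the optimal value from below with multipliers of the unperturbed problem, and from above with multipliers of the perturbed problem. This is the classical device behind Gol'shtein's formula. When it is carried to second order, the terms that are hard to estimate either cancel exactly or have a favourable sign. Beyond elementary calculus and convexity, the proof needs only the existence of Lagrange multipliers.

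Section 2 fixes the setting, and Section 3 contains the proof. Section 4 shows that the additional hypothesis of [9] is redundant, whereas the hypothesis on the difference quotients of the active indices cannot be omitted. Section 5 compares the argument with earlier ones.

## 2. Problem Statement, Notation, and Assumptions

The setting is that of [9]. Throughout, $\varepsilon$ runs through a sequence of positive numbers tending to zero. The proofs in [9] also take $\varepsilon>0$; see Remark 4.3.

**Assumption 2.1.** *There is a point $\bar x$ with $f(\bar x,t,0)<0$ for all $t\in T$. For small $|\varepsilon|$, the feasible sets of* (SIP($\varepsilon$)) *are nonempty and lie in a common bounded set.*

Let $x(\varepsilon)$ solve (SIP($\varepsilon$)), and put $v(\varepsilon):=f_*(x(\varepsilon),\varepsilon)$. Passing to a subsequence, we have $x(\varepsilon)\to x^0$, where $x^0$ is feasible for (SIP(0)). Write $T_a(x,\varepsilon):=\{t\in T:f(x,t,\varepsilon)=0\}$.

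**Assumption 2.2.** *The set $T_a(x^0,0)=\{t_j^0,\ j\in J^0\}$ is finite, and the sets $T_a(x(\varepsilon),\varepsilon)$ are finite with uniformly bounded cardinalities.*

Along a further subsequence, $T_a(x(\varepsilon),\varepsilon)=\{t_s(\varepsilon),\ s\in S\}$ with $S$ fixed, and each $t_s(\varepsilon)$ converges to a point of $T_a(x^0,0)$. Thus $S$ is the disjoint union of the possibly empty sets

$$
S_j:=\{s\in S: t_s(\varepsilon)\to t_j^0\},\quad j\in J^0.
$$

Since $T$ is compact, there is $\gamma>0$ such that $f(\bar x,t,\varepsilon)\leqslant-\gamma$ for all $t\in T$ and small $\varepsilon$. The Karush–Kuhn–Tucker theorem for convex semi-infinite programs under the Slater condition (see [8; 10]) then gives multipliers $y_s(\varepsilon)\geqslant0$ with

$$
\nabla_x f_*(x(\varepsilon),\varepsilon)+\sum_{s\in S}y_s(\varepsilon)\nabla_x f(x(\varepsilon),t_s(\varepsilon),\varepsilon)=0. \tag{1}
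$$

A convex function attains its minimum at any stationary point, so

$$
v(\varepsilon)\leqslant f_*(x,\varepsilon)+\sum_{s\in S}y_s(\varepsilon)f(x,t_s(\varepsilon),\varepsilon)\quad\forall x\in\mathbb R^n. \tag{2}
$$

Taking $x=\bar x$ in (2) shows that the multipliers are bounded. Passing to a subsequence once more, let

$$
y_s^*:=\lim_{\varepsilon\to0}y_s(\varepsilon),\qquad y_j^0:=\sum_{s\in S_j}y_s^*,\qquad y^0:=(y_j^0,\ j\in J^0).
$$

All limits below are taken along the resulting sequence.

**Assumption 2.3.** *The following difference quotients have finite limits:*

$$
\varkappa(\varepsilon):=\frac{x(\varepsilon)-x^0}{\varepsilon}\to\varkappa^*,\qquad
\tau_s(\varepsilon):=\frac{t_s(\varepsilon)-t_j^0}{\varepsilon}\to\tau_s^*,\quad s\in S_j,\ j\in J^0.
$$

Let $(q_*,\omega_*)$ and $H_*$ be the gradient and Hessian of $f_*$ with respect to $(x,\varepsilon)$ at $(x^0,0)$. Let $(q_j,g_j,\omega_j)$ and $H_j$ be those of $f$ with respect to $(x,t,\varepsilon)$ at $(x^0,t_j^0,0)$. Put $v_0:=f_*(x^0,0)$ and, writing $H[z]:=z^\top Hz$,

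$$
\begin{aligned}
\ell_*(\varkappa)&:=q_*^\top\varkappa+\omega_*,&\qquad Q_*(\varkappa)&:=\tfrac12H_*[(\varkappa,1)],\\
\ell_j(\varkappa)&:=q_j^\top\varkappa+\omega_j,& Q_j(\varkappa,\tau)&:=\tfrac12H_j[(\varkappa,\tau,1)].
\end{aligned}
$$

Taylor's formula gives, uniformly for bounded $\varkappa$ and $\tau$,

$$
\begin{aligned}
f_*(x^0+\varepsilon\varkappa,\varepsilon)&=v_0+\varepsilon\ell_*(\varkappa)+\varepsilon^2Q_*(\varkappa)+o(\varepsilon^2),\\
f(x^0+\varepsilon\varkappa,t_j^0+\varepsilon\tau,\varepsilon)&=\varepsilon\big(\ell_j(\varkappa)+g_j^\top\tau\big)+\varepsilon^2Q_j(\varkappa,\tau)+o(\varepsilon^2).
\end{aligned}\tag{3}
$$

The first-order terms define the cones

$$
K(j):=\{\tau\in\mathbb R^p:\ g_j^\top\tau=0;\ \ a_i^\top\tau\leqslant0\text{ for all }i\in I\text{ with }a_i^\top t_j^0=b_i\}
$$

and two linear programs:

$$
\begin{aligned}
(\mathrm{LP}):&\quad\max\ \omega_*+\sum_{j\in J^0}y_j\omega_j\quad\text{s.t.}\quad q_*+\sum_{j\in J^0}y_jq_j=0,\ \ y\geqslant0;\\
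(\mathrm{DLP}):&\quad\min\ \ell_*(\varkappa)\quad\text{s.t.}\quad\ell_j(\varkappa)\leqslant0,\ j\in J^0.
\end{aligned}
$$

Denote their sets of optimal solutions by $Y^0$ and $\mathcal X^*$, respectively. Every feasible point $y$ of (LP) satisfies the identity

$$
\ell_*(\varkappa)+\sum_{j\in J^0}y_j\ell_j(\varkappa)=\omega_*+\sum_{j\in J^0}y_j\omega_j\quad\forall\varkappa\in\mathbb R^n. \tag{4}
$$

The second-order terms define the function

$$
\Phi(\varkappa,y):=Q_*(\varkappa)+\sum_{j\in J^0:\ y_j>0}y_j\sup_{\tau\in K(j)}Q_j(\varkappa,\tau)\in\mathbb R\cup\{+\infty\}
$$

and the minimax problem

$$
\min_{\varkappa\in\mathcal X^*}F(\varkappa),\qquad F(\varkappa):=\sup_{y\in Y^0}\Phi(\varkappa,y). \tag{5}
$$

This is problem (53) of [9], where $Q_*(\varkappa)$ is written as $\Omega_0(\varkappa)$ and $Q_j(\varkappa,\tau)$ as $\bar\Omega_j(\varkappa)+\Psi_j(\tau,\varkappa)$.

## 3. Main results

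### 3.1. First-order properties of $y^0$, $\varkappa^*$ and $\tau_s^*$

We first check that the limits lie in the sets over which (5) is posed.

**Lemma 3.1.** *Under Assumptions* 2.1–2.3*, we have $y^0\in Y^0$, $\varkappa^*\in\mathcal X^*$, and $\tau_s^*\in K(j)$ for $s\in S_j$, $j\in J^0$. Problems* (LP) *and* (DLP) *have a common optimal value, denoted by $v_1$.*

**Proof.** By (3), the inequality $f(x(\varepsilon),t_j^0,\varepsilon)\leqslant0$ gives $\ell_j(\varkappa^*)\leqslant0$ for every $j\in J^0$. Hence $\varkappa^*$ is feasible for (DLP). Passing to the limit in (1) shows that $y^0$ is feasible for (LP).

Let $s\in S_j$. The point $t_j^0$ maximizes $f(x^0,\cdot,0)$ on the convex set $T$, and $t_j^0+\varepsilon\tau_s(\varepsilon)\in T$. Therefore

$$
g_j^\top\tau_s(\varepsilon)\leqslant0,\qquad a_i^\top\tau_s(\varepsilon)\leqslant0\ \text{ whenever }a_i^\top t_j^0=b_i. \tag{6}
$$

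By (3), the equality $f(x(\varepsilon),t_s(\varepsilon),\varepsilon)=0$ gives $\ell_j(\varkappa^*)+g_j^\top\tau_s^*=0$. Both summands are nonpositive, so both vanish. Together with (6), this yields $\tau_s^*\in K(j)$.

Since $y_j^0=0$ when $S_j=\varnothing$, we also have $y_j^0\ell_j(\varkappa^*)=0$ for all $j\in J^0$. By (4), no feasible value of (LP) exceeds a feasible value of (DLP), and the values at $y^0$ and $\varkappa^*$ are equal. Thus both points are optimal. □

### 3.2. The minimax property of the derivative $\varkappa^*$

**Theorem 3.2.** *Under Assumptions* 2.1–2.3*, the vector $\varkappa^*$ solves problem* (5)*, and $F(\varkappa^*)$ is finite. Moreover,*

$$
\Phi(\varkappa^*,y)\leqslant\Phi(\varkappa^*,y^0)\leqslant\Phi(\varkappa,y^0)\quad\forall y\in Y^0,\ \forall\varkappa\in\mathcal X^*, \tag{7}
$$

*and $v(\varepsilon)=v_0+\varepsilon v_1+\varepsilon^2F(\varkappa^*)+o(\varepsilon^2)$ along the chosen sequence $\varepsilon\downarrow0$.*

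**Proof.** Put $r(\varepsilon):=(v(\varepsilon)-v_0-\varepsilon v_1)/\varepsilon^2$, and fix $y\in Y^0$ and $\varkappa\in\mathcal X^*$.

*Lower bound.* Choose any $\tau_j\in K(j)$, $j\in J^0$. As $T$ is a polyhedron, $t_j^0+\varepsilon\tau_j\in T$ for small $\varepsilon$. The feasibility of $x(\varepsilon)$, expansions (3) and the equalities $g_j^\top\tau_j=0$ give

$$
\begin{aligned}
v(\varepsilon)&\geqslant f_*(x(\varepsilon),\varepsilon)+\sum_{j\in J^0}y_jf(x(\varepsilon),t_j^0+\varepsilon\tau_j,\varepsilon)\\
&=v_0+\varepsilon\Big[\ell_*(\varkappa(\varepsilon))+\sum_{j\in J^0}y_j\ell_j(\varkappa(\varepsilon))\Big]
+\varepsilon^2\Big[Q_*(\varkappa^*)+\sum_{j\in J^0}y_jQ_j(\varkappa^*,\tau_j)\Big]+o(\varepsilon^2).
\end{aligned}
$$

By (4), the first bracket is exactly $v_1$. Hence $\liminf r(\varepsilon)$ is at least the second bracket. Taking the supremum over the vectors $\tau_j$, we obtain $\liminf r(\varepsilon)\geqslant\Phi(\varkappa^*,y)$.

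*Upper bound.* Substitute $x=x^0+\varepsilon\varkappa$ in (2); this point need not be feasible. By (3),

$$
v(\varepsilon)\leqslant v_0+\varepsilon\Big[\ell_*(\varkappa)+\sum_{j\in J^0}\sum_{s\in S_j}y_s(\varepsilon)\big(\ell_j(\varkappa)+g_j^\top\tau_s(\varepsilon)\big)\Big]+\varepsilon^2G(\varkappa)+o(\varepsilon^2),
$$

where

$$
G(\varkappa):=Q_*(\varkappa)+\sum_{j\in J^0}\sum_{s\in S_j}y_s^*Q_j(\varkappa,\tau_s^*).
$$

Here $\ell_*(\varkappa)=v_1$, $\ell_j(\varkappa)\leqslant0$, and $g_j^\top\tau_s(\varepsilon)\leqslant0$ by (6). So the bracket is at most $v_1$, and $\limsup r(\varepsilon)\leqslant G(\varkappa)$. Also $G(\varkappa)\leqslant\Phi(\varkappa,y^0)$, because $\tau_s^*\in K(j)$, $y_s^*\geqslant0$ and $\sum_{s\in S_j}y_s^*=y_j^0$.

*Conclusion.* For all $y\in Y^0$ and $\varkappa\in\mathcal X^*$ we have shown that

$$
\Phi(\varkappa^*,y)\leqslant\liminf r(\varepsilon)\leqslant\limsup r(\varepsilon)\leqslant G(\varkappa)\leqslant\Phi(\varkappa,y^0).
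$$

By Lemma 3.1 we may take $y=y^0$ and $\varkappa=\varkappa^*$. This gives $\lim r(\varepsilon)=\Phi(\varkappa^*,y^0)=G(\varkappa^*)\in\mathbb R$, and (7) follows. Consequently,

$$
\lim r(\varepsilon)=F(\varkappa^*)\leqslant\Phi(\varkappa,y^0)\leqslant F(\varkappa)\quad\forall\varkappa\in\mathcal X^*.\qquad\square
$$

This proves [9, Theorem 3.6]. The two inequalities in (7) also give the intermediate results of that paper. The left one is [9, Theorem 3.3]. The right one gives [9, Theorem 3.4], where the suprema in $\Phi(\cdot,y^0)$ are expressed through epigraph variables.

For completeness we add the part of [9, Theorem 3.1] not covered by Lemma 3.1. It was not needed above, and the comparison used to prove it is the one made in [9].

**Proposition 3.3.** *Under Assumptions* 2.1–2.3*, for $j\in J^0$ and $s\in S_j$, the vector $\tau_s^*$ maximizes $Q_j(\varkappa^*,\cdot)$ on $K(j)$.*

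**Proof.** We know that $\tau_s^*\in K(j)$. For $\tau\in K(j)$ and small $\varepsilon$, relations (3) and (6) give

$$
0\leqslant f(x(\varepsilon),t_s(\varepsilon),\varepsilon)-f(x(\varepsilon),t_j^0+\varepsilon\tau,\varepsilon)
\leqslant\varepsilon^2\big(Q_j(\varkappa^*,\tau_s^*)-Q_j(\varkappa^*,\tau)\big)+o(\varepsilon^2).
$$

Divide by $\varepsilon^2$ and let $\varepsilon\to0$. □

## 4. The role of the assumptions

Let $J_*^*$ be the set of $j\in J^0$ such that $y_j>0$ for some $y\in Y^0$. Write

$$
Q_j(\varkappa^*,\tau)=Q_j(\varkappa^*,0)+d_j^\top\tau+\tfrac12\tau^\top D_j\tau,
$$

where $D_j=\nabla^2_{tt}f$ and $d_j=\nabla^2_{tx}f\,\varkappa^*+\nabla^2_{t\varepsilon}f$, with the derivatives evaluated at $(x^0,t_j^0,0)$. Assumption 3.2 of [9] requires that

$$
d_j^\top l\leqslant0\quad\text{for all }l\in K(j)\text{ with }l^\top D_jl=0 \tag{8}
$$

whenever $j\in J_*^*$ and $S_j=\varnothing$. In [9, Lemma 4.2], it is derived from the further hypothesis that $(\varkappa(\varepsilon)-\varkappa^*)/\varepsilon$ converges. That hypothesis is unnecessary.

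**Corollary 4.1.** *Under Assumptions* 2.1–2.3*, for every $j\in J_*^*$ the function $Q_j(\varkappa^*,\cdot)$ is bounded above on $K(j)$, and* (8) *holds.*

**Proof.** Take $y\in Y^0$ with $y_j>0$. Boundedness follows from $\Phi(\varkappa^*,y)\leqslant F(\varkappa^*)<+\infty$. If $l$ violated (8), then $Q_j(\varkappa^*,\theta l)$ would tend to $+\infty$ as $\theta\to+\infty$. □

A quadratic function that is bounded above on a nonempty polyhedron attains its supremum there [11]. Hence the inner suprema in $F(\varkappa^*)$ are maxima, as they are written in [9]. The outer supremum is attained at $y^0$ by (7).

In contrast, the requirement on $\tau_s(\varepsilon)$ cannot be deleted from Assumption 2.3.

**Example 4.2.** Let $n=2$, $T=[0,1]$, and

$$
f_*(x,\varepsilon)=x_2-4\varepsilon x_1,\qquad f(x,t,\varepsilon)=2x_1^2+x_2^2-x_2-(t^2-x_1)^2.
$$

The Hessian of $f$ in $x$ is twice the identity matrix. The point $(0,1/2)$ is a Slater point, and the constraint with $t=0$ confines $x$ to a disc. Put

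$$
y(\varepsilon)=\sqrt{1+8\varepsilon^2},\qquad x(\varepsilon)=\Big(\frac{\varepsilon}{y(\varepsilon)},\ \frac12-\frac1{2y(\varepsilon)}\Big).
$$

Then $f(x(\varepsilon),t,\varepsilon)=-(t^2-x_1(\varepsilon))^2$. So $x(\varepsilon)$ is feasible and has the single active index $t(\varepsilon)=\sqrt{x_1(\varepsilon)}$. Condition (1) holds with multiplier $y(\varepsilon)$, and therefore $x(\varepsilon)$ is optimal.

Here $x^0=0$, its only active index is $0$, and $\varkappa^*=(1,0)$. All parts of Assumptions 2.1–2.3 hold, except that $t(\varepsilon)/\varepsilon\to\infty$. We find

$$
Y^0=\{1\},\qquad\mathcal X^*=\{\varkappa:\varkappa_2=0\},\qquad F(\varkappa)=\varkappa_1^2+\varkappa_2^2-4\varkappa_1.
$$

The unique solution of (5) is $(2,0)\neq\varkappa^*$.

**Remark 4.3.** Problem (5) describes right derivatives. For left derivatives, one applies Theorem 3.2 to the family with $\varepsilon$ replaced by $-\varepsilon$. The distinction is necessary. For $f_*=x$, $f=x^2-x+\varepsilon t+t^2-1$ and $T=[-1,1]$, we have $x(\varepsilon)=|\varepsilon|+O(\varepsilon^2)$. The constraints of (DLP) reduce to $\varkappa\geqslant1$, which the left derivative $-1$ violates.

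## 5. Comparison with known results

The minimax property in this setting is due to Kostyukova and Tchemisova [9], and theirs is the only earlier proof known to us at this level of generality. It obtains the two inequalities in (7) by verifying optimality conditions for two further auxiliary programs. This requires control of three quantities that are not assumed to be bounded.

a) The quotient $(x(\varepsilon)-x^0-\varepsilon\varkappa^*)/\varepsilon^2$ is handled in [9, Theorem 3.3] by projecting it onto a polyhedron, estimating the multipliers of the projection, and using a representation of the polyhedron by generators. In our lower bound, it cancels by identity (4).

b) The quotients $(y_s(\varepsilon)-y_s^*)/\varepsilon$ arise in [9, Theorem 3.4] from differentiating (1), and they require a separate duality argument [9, Proposition 6.1]. We use inequality (2) instead, so they never appear.

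c) The quotients $g_j^\top\tau_s(\varepsilon)/\varepsilon$ are shown to tend to zero in [9, formula (29)], by means of the optimality of $\tau_s^*$ in a nonconvex quadratic program. We need only their sign.

In addition, our lower bound holds for arbitrary $\tau_j\in K(j)$. No maximizer has to exist in advance, which is why (8) is not needed as a hypothesis.

The ingredients of the proof are classical. Bounding the value on both sides by Lagrangians goes back at least to the first-order theory in [1], and second-order expansions of extremal values were studied already in [4]. Lower estimates through optimal multipliers of the linearized problem are standard in [6–8]. For second-order bounds on a maximum function, which correspond to the displacement $t_j^0+\varepsilon\tau_j$, see [12].

The difference from [6–8] lies in the upper estimate. There it comes from constructing feasible second-order paths, and it is matched with the lower estimate through duality and conditions such as second-order regularity. As explained in [9, Section 5], the relevant sufficient condition for second-order regularity in [8] involves quadratic growth in the lower-level problem, which is not assumed here. Convexity allows us to test the possibly infeasible point $x^0+\varepsilon\varkappa$ in (2), and Assumption 2.3 then makes the two estimates agree.

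Theorem 3.2 does not supersede that general theory, which covers nonconvex problems and also gives conditions for the stability of solutions. As in [9], we characterize the limit $\varkappa^*$ under the assumption that the difference quotients converge.
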